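# The Two-Thirds Exponent in Proper Agnostic Learning of a Single Neuron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the best unit-norm ReLU has squared error $\mathrm{OPT}$ on an arbitrary distribution over the unit ball. Known polynomial-time learners guarantee error of order $\sqrt{\mathrm{OPT}}$. We determine the best exponent available to an efficient learner that outputs a neuron. Soft-thresholding the residuals in GLMtron gives error $O(\mathrm{OPT}^{2/3})+\varepsilon$ for every known monotone Lipschitz activation. Unless $\mathrm{NP}=\mathrm{RP}$, no larger exponent is achievable for the ReLU, even when the output may have a bias and arbitrary norm. More generally, if the covariates have bounded $p$-th moments in every direction, the optimal exponent is $(2p-2)/(3p-2)$ for each $p\ge2$. The lower bound combines a rare-event test on soft labels, due to Jiang, Zhang, Li and Cai, with a tree of lossless condensers.

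## 1 Introduction

A single neuron predicts a label $y$ by $\sigma(\langle w,x\rangle)$. Its squared loss is not convex and can have exponentially many local minima (Auer et al., 1995). When the model is well specified, this causes no difficulty: GLMtron, which follows the gradient of the convex *matching loss*, learns the neuron under every bounded marginal (Kakade et al., 2011).

With arbitrary labels, the learner is compared with the best neuron, whose error is $\mathrm{OPT}$. One seeks a guarantee

$$L(\widehat w)\le C\cdot\mathrm{OPT}^{a}+\varepsilon$$

in time polynomial in the dimension and $1/\varepsilon$, with the exponent $a$ as large as possible. For the ReLU under arbitrary bounded marginals, Frei et al. (2020) proved that gradient descent achieves $a=1/2$. Gollakota et al. (2023) obtained the same exponent for all monotone Lipschitz activations. To our knowledge, larger exponents for the ReLU have required further assumptions on the marginal, such as log-concavity or anti-concentration.

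The square root is a real feature of the matching loss. Where the activation is flat, a label error of size $\varrho$ costs $\varrho^2$ in squared loss but contributes order $\varrho$ to the gradient. Section 2.3 gives a one-dimensional example.

There is no statistical obstacle, since empirical risk minimization attains $a=1$. Existing hardness results rule out constant and slowly growing approximation factors (Goel et al., 2021; Diakonikolas et al., 2022), but we know of none that rules out an exponent below one. This leaves the whole interval $[1/2,1)$ undecided.

> *Which power of* $\mathrm{OPT}$ *can an efficient learner guarantee when it must output a neuron?*

### 1.1 Our contributions

**An efficient learner with exponent $2/3$.** A one-line change to GLMtron achieves error $48\,\mathrm{OPT}^{2/3}+\varepsilon$ for every distribution on the unit ball and every known monotone 1-Lipschitz activation (Theorem 1).

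**A matching lower bound.** For the ReLU, every exponent above $2/3$ is NP-hard for proper learners (Theorem 2). The reduction is deterministic and does not use the PCP theorem.

**The dependence on the tails.** Both results extend to covariates with bounded $p$-th moments, where they meet at $(2p-2)/(3p-2)$. The square root is therefore optimal when only second moments are bounded, and is suboptimal under any stronger moment bound. The algorithm need not know $p$.

### 1.2 Technical overview

The algorithm shrinks each residual toward zero by $\tau$. Ignoring residuals of this size costs $\tau^2$. In exchange, the comparator's shrunken residual has mean absolute value at most $\mathrm{OPT}/\tau$, rather than $\sqrt{\mathrm{OPT}}$. The two costs agree at $\tau=\mathrm{OPT}^{1/3}$.

The lower bound starts from the wrap-around test that Jiang et al. (2026) introduced for proper autoregressive learning. Their parameter is a family of soft labels. When these are consistent, the logit for a positive shift equals $1/m$ minus the label mass on a random set of density $1/m$. A one-hot labeling produces exactly $1/m$, except on a rare event where it produces nearly $-1$. A diffuse labeling has an error of order $1/m$ on typical inputs. Fitting most inputs thus forces the labels to concentrate.

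A ReLU clips the large negative value on the rare event. A one-hot labeling then pays $m^{-2}$ with probability $1/m$, whereas a diffuse labeling pays $m^{-2}$ with constant probability. The gap between $m^{-3}$ and $m^{-2}$ is the exponent $2/3$.

To keep this exponent under a Euclidean norm constraint, we need only $m^{o(1)}$ soft labels, each over about $m$ values. We must also decode labels that are spread over $m^{1-o(1)}$ values. The Label Cover instances of Jiang et al. have constant $m$ and many vertices, so they do not serve. We instead label tuples of hashes of partial solutions. Conditioning reduces each hash to a short list, and lossless expansion lets us decode those lists along a binary tree.

### 1.3 Related work

For Gaussian marginals, Goel et al. (2019) obtained $O(\mathrm{OPT}^{2/3})$ by thresholding the labels and calling a halfspace learner. Constant factors are now known for log-concave and other well-behaved marginals (Diakonikolas et al., 2020; Wang et al., 2023). Without such assumptions, Goel et al. (2017) reach $\mathrm{OPT}+\varepsilon$ improperly in time exponential in $1/\varepsilon$. Our update applies the insensitive zone of support vector regression (Vapnik, 1995) to the matching loss. For the related problem of properly learning halfspaces with a margin, Diakonikolas et al. (2019) proved polynomial-factor hardness, with an unspecified exponent, under the Sliding Scale Conjecture.

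Besides the test of Jiang et al., the reduction uses several known ideas. Its tables are signed versions of those of Sherali and Adams (1990), and conditioning is a standard way to round such relaxations (Barak et al., 2011). The tree resembles that of Merkle (1987). The hash is the expander of Guruswami et al. (2009), whose linearity for suitable parameters was observed by Cheraghchi (2010). One-hot tables of polynomial evaluations also appear in the recent closest-vector reductions of OpenAI and of Song; see Gao (2026). Our soundness argument has to work over the reals and tolerate small errors in every entry.

## 2 Problem formulation and main results

### 2.1 Neurons, marginals and error

The activation $\sigma$ is known, nondecreasing and 1-Lipschitz, with $\sigma(0)=0$. The ReLU is $\sigma(z)=z_+=\max\{z,0\}$. Examples $(x,y)$ come from a distribution on $\mathbb R^d\times[-1,1]$ with $\|x\|_2\le R$, where $R\ge1$. For some $p\in[2,\infty]$ we assume

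$$\|\langle v,x\rangle\|_{L^p}\le1\qquad\text{for every unit vector }v.\tag{1}$$

The case $p=\infty$ is that of an arbitrary marginal on the unit ball, and there $R=1$. Put

$$L(w)=\mathbb E(\sigma(\langle w,x\rangle)-y)^2,\qquad \mathrm{OPT}=\min_{\|w\|_2\le1}L(w),\qquad a_p=\frac{2-2/p}{3-2/p}.$$

Thus $a_2=1/2$ and $a_\infty=2/3$. Note that $\mathrm{OPT}\le L(0)\le1$.

**Definition 1.** A learner is *proper* if it outputs a function $\sigma(\langle w,x\rangle+b)$, with no restriction on $w$ or $b$. It is *efficient* if it runs in time polynomial in $d$, $R$ and $1/\varepsilon$.

### 2.2 Main results

**Theorem 1 (Efficient proper learning).** Let $0<\varepsilon,\delta<1/2$. Algorithm 1 uses $O(R^4\varepsilon^{-2}\log(R/(\varepsilon\delta)))$ examples, runs in polynomial time, and returns $\widehat w$ in the unit ball. Under (1), with probability at least $1-\delta$,

$$L(\widehat w)\le48\,\mathrm{OPT}^{a_p}+\varepsilon .$$

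For comparators of norm $W\ge1$ and labels in $[-W,W]$, rescaling gives $48\,W^{2-2a_p}\mathrm{OPT}^{a_p}+\varepsilon$, with time also polynomial in $W$.

**Theorem 2 (Hardness of every larger exponent).** Let $\sigma$ be the ReLU, and fix $p\in[2,\infty]$ and $\kappa\in(0,1)$. The input is a number $A\in[d^{-4},d^{-1}]$ and a list of rational examples whose uniform distribution satisfies (1), with $R\le d^{1/p}$. It is NP-hard to distinguish the following cases:

- $\mathrm{OPT}\le A$;
- every function $(\langle w,x\rangle+b)_+$ has squared error greater than $A^{a_p+\kappa}$.

Consequently, unless $\mathrm{NP}=\mathrm{RP}$, no efficient proper learner guarantees error $C\cdot\mathrm{OPT}^{a_p+\kappa}+\varepsilon$ with probability $2/3$, for any constant $C$.

For the leaky ReLU $\max\{z,\ell z\}$, the matching loss gives approximation factor $O(1/\ell)$ (Gollakota et al., 2023). The same reduction shows that this factor is nearly optimal.

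**Corollary 3.** Fix $\kappa>0$. For examples in the unit ball and a slope $\ell\in[1/d,1)$ given as input, it is NP-hard to approximate the optimal squared error of a leaky ReLU within a factor $(1/\ell)^{1-\kappa}$.

### 2.3 Square-root error of the matching loss

Take $d=1$, the ReLU, and $0<\varrho\le1/2$. Give equal probability to the examples $(-1,\varrho)$ and $(\sqrt{2\varrho},\sqrt{2\varrho})$. The weight $w=1$ shows that $\mathrm{OPT}\le\varrho^2/2$. On $[0,1]$, the derivative of the matching loss is

$$\mathbb E[((wx)_+-y)x]=\varrho\,(w-1/2).$$

Its minimizer is therefore $w=1/2$, which has squared error at least $\varrho/4$.

## 3 Efficient proper learning of a neuron

Let $\psi_\tau(r)=\operatorname{sign}(r)(|r|-\tau)_+$ be the soft threshold, and define

$$g_\tau(w)=\mathbb E\big[\psi_\tau(\sigma(\langle w,x\rangle)-y)\,x\big].$$

> **Algorithm 1: GLMtron with shrunken residuals**
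>
> 1. Draw $I=O(R^4\varepsilon^{-2}\log(2/\delta))$ examples. Let $J$ be the least integer with $4^{-J}\le\varepsilon/48$.
> 2. For each $\tau\in\{1,2^{-1},\dots,2^{-J}\}$, start at $w_1=0$. Let $w_{i+1}$ be the projection onto the unit ball of
> $$w_i-\frac{\psi_\tau(\sigma(\langle w_i,x_i\rangle)-y_i)\,x_i}{2R^2\sqrt I}.$$
> 3. Among all iterates of all runs, return the one with the least squared error on a fresh sample.

The analysis rests on one inequality. Let $w^*$ attain $\mathrm{OPT}$.

**Lemma 3.1.** If $\tau>0$ and $\tau^2\ge\mathrm{OPT}^{a_p}$, then every $w$ in the unit ball satisfies

$$L(w)\le12\tau^2+3\langle g_\tau(w),w-w^*\rangle .$$

*Proof.* Write $z=\langle w,x\rangle$ and $r=\sigma(z)-y$, and define $z^*,r^*$ from $w^*$ in the same way. The map $z\mapsto\psi_\tau(\sigma(z)-y)$ is nondecreasing and 1-Lipschitz. Hence

$$D:=\mathbb E(\psi_\tau(r)-\psi_\tau(r^*))^2\le\mathbb E(\psi_\tau(r)-\psi_\tau(r^*))(z-z^*).$$

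Let $p'\in[1,2]$ be the conjugate exponent of $p$. By Hölder's inequality and (1),

$$D\le\langle g_\tau(w),w-w^*\rangle+2\|\psi_\tau(r^*)\|_{L^{p'}}.$$

Since $\psi_\tau$ vanishes on $[-\tau,\tau]$, we have $|\psi_\tau(r^*)|^{p'}\le\tau^{p'-2}(r^*)^2$. Also $a_p=2/(2+p')$, so $\mathrm{OPT}\le\tau^{2+p'}$. Together these give $\|\psi_\tau(r^*)\|_{L^{p'}}\le\tau^2$.

Finally, $|r|\le\tau+|\psi_\tau(r)-\psi_\tau(r^*)|+|r^*|$, so $L(w)\le3(\tau^2+D+\mathrm{OPT})$. The claim follows because $\mathrm{OPT}\le\mathrm{OPT}^{a_p}\le\tau^2$. ∎

Projected gradient steps make the inner product small on average. Appendix A gives this calculation and completes the proof of Theorem 1.

## 4 Hardness of proper learning

### 4.1 Hashes and soft labels

We reduce from the following problem, whose NP-hardness is checked in Appendix B.1.

> **Zero-sum selection.** Given nonempty sets $V_1,\dots,V_n\subseteq\mathbb F_2^n$ of size at most seven, decide whether $0\in V_1+\dots+V_n$.

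Fix an integer $k\ge10$. By padding, assume that $n\ge k$ is a power of two. Set

$$h=n^k,\quad q=n^{k+6},\quad \Sigma=\mathbb F_q^k,\quad \eta=n^{-4},\quad K=h^k/8,\quad t=K^{4-k}.$$

We use the following published result.

**Expansion theorem** (Guruswami et al., 2009, Theorem 3.3). *Let $E$ be an irreducible polynomial of degree $n$ over $\mathbb F_q$. For a polynomial $f$ of degree less than $n$ and $s\in\mathbb F_q$, put*

$$H_s(f)=\big((f^{h^i}\bmod E)(s)\big)_{i=0}^{k-1}\in\Sigma .$$

*Every set $S$ of at most $h^k$ such polynomials satisfies $\sum_s|H_s(S)|\ge(q-(n-1)(h-1)k)\,|S|$.*

The field and $E$ can be constructed in deterministic polynomial time (Shoup, 1990). Identify $\mathbb F_2^n$ with the polynomials having coefficients in $\mathbb F_2$. Each $H_s$ is additive because $h$ and $q$ are powers of two. With our parameters,

$$\frac1q\sum_s|H_s(S)|\ge(1-\eta)|S|\qquad\text{whenever }|S|\le h^k.\tag{2}$$

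Take a complete binary tree with leaves $1,\dots,n$. For a node $v$, let $V_v$ be the sumset of the $V_j$ at the leaves below $v$. Introduce a $\Sigma$-valued variable $X_{v,s}$ for each node $v$ and seed $s\in\mathbb F_q$. For each leaf $j$, introduce one more $\Sigma$-valued variable $Z_j$ and fix a surjection $D_j:\Sigma\to V_j$. For every $s$, the constraints are

$$X_{j,s}=H_s(D_j(Z_j)),\qquad X_{v,s}=X_{v_0,s}+X_{v_1,s},\qquad X_{\mathrm{root},s}=0,\tag{3}$$

where $j$ is a leaf and $v_0,v_1$ are the children of an internal node $v$. There are $N\le2nq$ variables.

Let $B$ be an ordered tuple of $j$ variables, with repeats allowed. An assignment $\alpha\in\Sigma^j$ is *admissible* for $B$ if it gives equal values to repeated variables and satisfies every constraint whose variables all occur in $B$.

**Definition 2.** A *soft labeling of level $j$* consists of a table $u_B:\Sigma^j\to\mathbb R$ for every $j$-tuple $B$, subject to two conditions:

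1. inadmissible entries are zero;
2. any two tables have the same total and the same marginal on their common variables.

The common total is the *mass*. For $\theta>0$, the *defect* is

$$\Phi_\theta(u)=\sum_{B,\alpha}\big|\min\{u_B(\alpha),\theta\}\big| .$$

Entries may be negative, so the soft labelings of a given level form a linear space. The defect charges negative entries and small positive entries in full, but charges only $\theta$ for each large entry.

**Proposition 4.1.** If $0\in V_{\mathrm{root}}$, there is a soft labeling of level $k$ in which every table has a single nonzero entry, equal to one. If $0\notin V_{\mathrm{root}}$, every soft labeling of level $k$ and mass one has $\Phi_t(u)>\eta^k$.

For the first statement, choose vectors that sum to zero. Let $Z_j$ encode the $j$-th vector, and let $X_{v,s}$ be the hash $H_s$ of the sum below $v$. This satisfies (3), and each table is the indicator of the corresponding restriction.

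### 4.2 Soundness by conditioning and decoding

For an event $\mathcal E$ involving at most $j$ variables, let $u[\mathcal E]$ be its total weight in any table containing those variables. Definition 2 makes this independent of the table.

Call a soft labeling of mass one *concentrated* if both of the following hold:

- in each table, the negative entries have total magnitude at most $\eta$;
- each variable $X$ has a list $\mathcal L_X\subseteq\Sigma$ of size at most $2K$ with $u[X\notin\mathcal L_X]\le\eta$.

**Lemma 4.2.** If a soft labeling of level $k$ and mass one has $\Phi_t(u)\le\eta^k$, then there is a concentrated soft labeling of level at least five.

**Lemma 4.3.** If there is a concentrated soft labeling of level at least five, then $0\in V_{\mathrm{root}}$.

The two lemmas give the second statement of Proposition 4.1. For Lemma 4.2, we repeatedly condition on an unlikely value of a diffuse variable. Each step uses one level and multiplies the threshold in the defect by $K$. For Lemma 4.3, we show that at each node a single hash value determines a partial sum that explains all the other hashes there. The error grows by a constant factor per layer, and hence only polynomially overall. Full proofs are in Appendices B.2–B.4.

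### 4.3 The ReLU test and the proof of Theorem 2

At level $k$ there are $T=N^k$ tables, each with $M=|\Sigma|^k$ entries. Number the entries $1,\dots,TM$, and add a coordinate $0$ that holds the mass. The soft labelings then form a subspace $\mathcal V\subseteq\mathbb R^d$, where $d=TM+1$. It is defined by polynomially many equations with coefficients in $\{0,\pm1\}$. Its orthogonal projector $\Pi$ is therefore rational and computable in polynomial time.

Put

$$m=n^{k^3},\qquad \lambda=\tfrac13\,n^{\lfloor k^3/p\rfloor},\qquad \gamma=\frac{\lambda}{T+1},\qquad \rho=\frac{\eta^k}{4TM}.$$

An example $(x,y)$ has one of the following three forms, each with probability $1/3$:

$$\big(\lambda\Pi(te_0),\ \gamma t\big),\qquad \big(\lambda\Pi(2te_0),\ 2\gamma t\big),\qquad \big(\lambda\Pi(te_0-e_i),\ \gamma t\big).$$

In the third form, $i$ is uniform in $\{1,\dots,TM\}$. This is the uniform distribution on a list of $3TM$ examples. Appendix B.5 verifies the assumptions of Section 2.1 and the inequality $\rho\le t/4$.

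The first two forms fix the mass and the bias. The third is the rare-event test, which measures the defect through the identity

$$(t-u_i)_+-t=-\min\{u_i,t\}.\tag{4}$$

**Completeness.** Let $u^*$ be the one-hot labeling of Proposition 4.1. Then $w^*=u^*/(T+1)$ lies in $\mathcal V$ and has norm at most one. It fits every example except those of the third form with $u_i^*=1$, where it predicts zero. Hence

$$\mathrm{OPT}\le A:=\frac{\gamma^2t^2}{3M}.$$

**Soundness.** Suppose that $(\langle w,x\rangle+b)_+$ has squared error at most $A':=\gamma^2\rho^2/3$. Put $u=(T+1)\Pi w\in\mathcal V$ and $z=tu_0+b/\gamma$. The three forms of example give

$$|z_+-t|\le\rho,\qquad |(z+tu_0)_+-2t|\le\rho,\qquad \frac1{TM}\sum_{i\ge1}\big((z-u_i)_+-t\big)^2\le\rho^2 .$$

Since $\rho\le t/4$, the first two ReLUs have positive arguments. Thus $|z-t|\le\rho$ and $|tu_0-t|\le2\rho$, so $u_0\ge1/2$.

Replacing $z$ by $t$ changes each residual in the third inequality by at most $\rho$. By (4) and Cauchy–Schwarz, $\Phi_t(u)\le2\rho TM$. The labeling $u/u_0$ has mass one, and

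$$\Phi_t(u/u_0)\le2\Phi_t(u)\le\eta^k .$$

Proposition 4.1 now gives $0\in V_{\mathrm{root}}$.

**The gap.** Appendix B.5 shows that

$$A\le m^{2/p-3+10/k},\qquad A'\ge m^{2/p-2-25/k}.\tag{5}$$

We have $a_p(2/p-3)=2/p-2$, $\;3-2/p\ge2$ and $a_p+\kappa<2$. Therefore

$$A^{a_p+\kappa}\le m^{2/p-2-2\kappa+20/k}\le A'$$

for $k=\lceil25/\kappa\rceil$. This proves NP-hardness.

Given a learner as in Theorem 2, apply the reduction with $\kappa/2$ in place of $\kappa$ and run the learner with $\varepsilon=A^2\ge d^{-8}$. Compute the error of its output exactly, and accept if it is at most $A'$. A negative instance is never accepted. On a positive instance, with probability at least $2/3$ the error is at most $(C+1)A^{a_p+\kappa}$, which is at most $A'$ for large $d$. Hence $\mathrm{NP}=\mathrm{RP}$. ∎

*Proof of Corollary 3.* Use the instance with $p=\infty$ and slope $\ell=t\ge1/m\ge1/d$. All labels are positive, so the leaky ReLU has at least the error of the ReLU with the same weights. Soundness is therefore unchanged. The comparator's residual on a rare example has magnitude $\gamma t+\gamma t(1-t)\le2\gamma t$, so its error is at most $4A$. By (5), the gap is at least $m^{1-35/k}/4$, which exceeds $(1/\ell)^{1-\kappa}$ for large $k$. ∎

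## 5 Discussion and open problems

*Improper learners.* Theorem 2 concerns outputs that are single neurons, and its hard distributions can be fitted by memorization. It remains open whether an unrestricted efficient learner can exceed the exponent $2/3$.

*Lower-order factors.* The hard instances have inverse-polynomial $\mathrm{OPT}$ and $\varepsilon$, and they determine only the exponent. They do not exclude an improvement of Theorem 1 by a factor such as a power of $\log(1/\mathrm{OPT})$.

## AI Disclosure Statement

This paper was written by an AI system. Its proofs have not been refereed or checked by computer.

## A Proof of Theorem 1

Let $\tau$ be the smallest threshold in the grid with $\tau^2\ge\mathrm{OPT}^{a_p}$. It exists because $\mathrm{OPT}\le1$, and it satisfies

$$\tau^2\le\max\{4\,\mathrm{OPT}^{a_p},\ \varepsilon/48\}.$$

Consider the run with this threshold. Its stochastic gradients $\widehat g_i$ have conditional means $g_\tau(w_i)$ and norms at most $G=2R^2$. Projection does not increase the distance to $w^*$, so

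$$\|w_{i+1}-w^*\|^2\le\|w_i-w^*\|^2-\frac{2}{G\sqrt I}\langle\widehat g_i,w_i-w^*\rangle+\frac1I .$$

Summing gives $\sum_i\langle\widehat g_i,w_i-w^*\rangle\le G\sqrt I$. The martingale differences $\langle g_\tau(w_i)-\widehat g_i,w_i-w^*\rangle$ are bounded by $4G$. By Azuma's inequality, with probability at least $1-\delta/2$,

$$\frac1I\sum_{i=1}^I\langle g_\tau(w_i),w_i-w^*\rangle\le\frac{G\big(1+4\sqrt{2\log(2/\delta)}\big)}{\sqrt I}\le\frac{\varepsilon}{12}$$

for a suitable constant in $I$. Lemma 3.1 then gives an iterate with error at most $48\,\mathrm{OPT}^{a_p}+\varepsilon/2$.

There are at most $(I+1)(J+1)$ candidates, and their losses lie in $[0,4R^2]$. By Hoeffding's inequality, $O(R^4\varepsilon^{-2}\log(IJ/\delta))$ fresh examples estimate all their errors within $\varepsilon/4$, with probability at least $1-\delta/2$. Selection therefore costs at most a further $\varepsilon/2$. ∎

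## B Remaining proofs for Theorem 2

### B.1 Hardness of zero-sum selection

Given a 3-CNF formula, create one coordinate for each variable and each unordered pair of distinct clauses containing it. For each clause, form a set with one vector per satisfying assignment of that clause. On coordinates involving the clause, the vector records the value of the corresponding variable. Elsewhere it is zero.

One vector from each set sums to zero exactly when the chosen assignments agree on all shared variables. Such a choice exists exactly when the formula is satisfiable. Padding with zero coordinates and copies of $\{0\}$ gives the required format.

### B.2 Proof of Lemma 4.2

We maintain a soft labeling of mass one and level $j\ge5$ with

$$\Phi_{K^{4-j}}(u)\le\eta^{j-4}.\tag{6}$$

This holds initially with $j=k$. Under (6), every table has negative mass at most $\eta$, and hence positive mass at most $2$.

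Suppose first that $j=5$. For a variable $X$, choose a table containing it. At most $2K$ of its entries exceed $1/K$. Let $\mathcal L_X$ consist of the values of $X$ on those entries. The remaining entries have total absolute weight at most $\Phi_{1/K}(u)\le\eta$. Thus $u$ is concentrated.

Now suppose that $j>5$. For each $X$, put $\mathcal L_X=\{c:u[X=c]>1/K\}$, a set of size at most $2K$. If $u[X\notin\mathcal L_X]\le\eta$ for every $X$, then $u$ is concentrated. Otherwise, fix a variable $X$ for which this fails and write $\mu_c=u[X=c]$. The set $\mathcal C=\{c:0<\mu_c\le1/K\}$ then satisfies $\sum_{c\in\mathcal C}\mu_c>\eta$.

For $c\in\mathcal C$ and a $(j-1)$-tuple $B$, define

$$u^c_B(\alpha)=u_{(X,B)}(c,\alpha)/\mu_c .$$

These tables vanish on inadmissible entries and have total one. They are consistent because $u_{(X,B)}$ and $u_{(X,B')}$ have the same marginal on $X$ together with the common variables of $B$ and $B'$. So $u^c$ is a soft labeling of level $j-1$.

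Since $\mu_cK^{5-j}\le K^{4-j}$,

$$\sum_{c\in\mathcal C}\mu_c\,\Phi_{K^{5-j}}(u^c)=\sum_{c\in\mathcal C}\sum_{B,\alpha}\big|\min\{u_{(X,B)}(c,\alpha),\ \mu_cK^{5-j}\}\big|\le\Phi_{K^{4-j}}(u)\le\eta^{j-4}.$$

Some $c\in\mathcal C$ therefore has $\Phi_{K^{5-j}}(u^c)\le\eta^{j-5}$, which is (6) at level $j-1$. Replace $u$ by $u^c$ and repeat. The process stops at level five at the latest. ∎

### B.3 Recovering a vector from one hash

**Lemma B.1.** Let $\nu$ be a nonzero, nonnegative measure on $\mathbb F_2^n$ of total mass at most $2$. Suppose that for every seed $s$ there is a list $\mathcal L_s$ of size at most $2K$ with $\nu(H_s(f)\notin\mathcal L_s)\le\theta$. Then some seed $s^*$ and some map $D:\Sigma\to\operatorname{supp}\nu$ satisfy

$$\nu\big(D(H_{s^*}(f))\ne f\big)\le2\theta+2\eta .$$

*Proof.* Let $S$ be the set of $f\in\operatorname{supp}\nu$ for which $H_s(f)\in\mathcal L_s$ for at least half of the seeds. Averaging over seeds gives $\nu(S^c)\le2\theta$.

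We claim that $|S|<h^k$. Otherwise, a subset $S'\subseteq S$ of size $h^k$ would satisfy

$$\frac1q\sum_s|H_s(S')|\le2K+\frac{h^k}2=\frac34h^k,$$

contradicting (2).

For each seed $s$, decode a value to its heaviest preimage in $S$. If it has none, decode it to an arbitrary point of the support. With $S_r=\{f\in S:\nu(f)>r\}$, the correctly decoded mass in $S$ is

$$\sum_{c\in H_s(S)}\ \max_{f\in S:\,H_s(f)=c}\nu(f)=\int_0^\infty|H_s(S_r)|\,dr .$$

By (2), its average over $s$ is at least $(1-\eta)\nu(S)$. Some seed thus misdecodes mass at most $2\eta$ inside $S$, and at most $2\theta$ outside. ∎

### B.4 Proof of Lemma 4.3

Let $u$ be concentrated. We use two consequences of the bound on negative mass.

**(U)** Suppose that $\mathcal E,\mathcal E_1,\dots,\mathcal E_r$ together involve at most five variables, and that on admissible assignments $\mathcal E$ implies some $\mathcal E_i$. Then $u[\mathcal E]\le\sum_iu[\mathcal E_i]+r\eta$. Indeed, $\sum_i\mathbf 1_{\mathcal E_i}-\mathbf 1_{\mathcal E}$ takes values in $[0,r]$ on admissible entries.

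**(P)** The positive part of a table has mass in $[1,1+\eta]$. It gives each event $\mathcal E$ on its variables a weight between $u[\mathcal E]$ and $u[\mathcal E]+\eta$.

We prove the following by induction on $i$. For each node $v$ of height $i$, there are a variable $Z_v$ and a map $D_v:\Sigma\to V_v$ such that

$$u\big[X_{v,s}\ne H_s(D_v(Z_v))\big]\le\beta_i:=3(8^i-1)\eta\qquad\text{for every }s.\tag{7}$$

At a leaf, this is the first constraint in (3).

Let $v$ have children $v_0,v_1$ of height $i$, and put

$$\xi=D_{v_0}(Z_{v_0})+D_{v_1}(Z_{v_1})\in V_v .$$

Apply (U) to the variables $Z_{v_0},Z_{v_1},X_{v_0,s},X_{v_1,s},X_{v,s}$. Additivity of $H_s$ and the second constraint in (3) give

$$u[X_{v,s}\ne H_s(\xi)]\le\beta:=2\beta_i+2\eta\qquad\text{for every }s.\tag{8}$$

Let $\mathcal L_s$ be the list of $X_{v,s}$. Another application of (U) gives $u[H_s(\xi)\notin\mathcal L_s]\le\beta+3\eta$.

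Let $\nu$ be the image under $\xi$ of the positive part of a table containing $Z_{v_0}$ and $Z_{v_1}$. By (P), Lemma B.1 applies with $\theta=\beta+4\eta$. It provides a seed $s^*$ and a map $D_v:\Sigma\to V_v$ with

$$u[D_v(H_{s^*}(\xi))\ne\xi]\le2\beta+10\eta .\tag{9}$$

Set $Z_v=X_{v,s^*}$. If $X_{v,s}\ne H_s(D_v(Z_v))$, then the event in (8) occurs for $s$ or for $s^*$, or the event in (9) occurs. These events involve at most four variables. By (U), the weight in (7) is at most

$$4\beta+13\eta=8\beta_i+21\eta=\beta_{i+1}.$$

This completes the induction.

The root has height $\log_2n$, so its error in (7) is at most $3n^3\eta=3/n$. Let $\nu$ now be the image under $D_{\mathrm{root}}(Z_{\mathrm{root}})$ of the positive part of a table containing $Z_{\mathrm{root}}$. The third constraint in (3), together with (P), gives

$$\nu(H_s(f)\ne0)\le3/n+\eta\qquad\text{for every }s.$$

For $f\ne0$, applying (2) to $\{0,f\}$ shows that $H_s(f)\ne0$ for at least a $1-2\eta$ fraction of the seeds. If $0\notin V_{\mathrm{root}}$, then $\nu$ is supported on nonzero vectors, and averaging over $s$ gives $1-2\eta\le3/n+\eta$. This is false for $n\ge10$. ∎

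### B.5 Norms and parameters

Since $n\ge k\ge10$ and $N\le n^{k+8}$, the definitions give

$$T+1\le m^{2/k},\qquad M=m^{1+6/k},\qquad m^{-1}\le t\le m^{-1+5/k}\le m^{-1/2},$$

$$\rho\ge m^{-1-9/k},\qquad m^{1/p-3/k}\le\gamma\le\lambda\le m^{1/p}/3 .$$

Substituting these into $A=\gamma^2t^2/(3M)$ and $A'=\gamma^2\rho^2/3$ yields (5). Also $\rho\le1/(4M)\le t/4$.

Because $\lambda t\le1/3$, all labels lie in $(0,1]$, and $A\le1/((T+1)^2M)\le1/d$. Because $\gamma\ge1/(6T)$ and $t\ge1/M$, we have $A\ge1/(108\,d^3)\ge d^{-4}$. Every covariate has norm at most $2\lambda\le m^{1/p}\le d^{1/p}$.

It remains to check (1). Let $v$ be a unit vector and put $v'=\Pi v$. For $p\ge2$ we have $\|v'\|_p\le\|v'\|_2\le1$. Minkowski's inequality then gives

$$\|\langle v,x\rangle\|_{L^p}\le\lambda\big(2t+(TM)^{-1/p}\big)\le3\lambda\,m^{-1/p}\le1 .$$

For fixed $k$, the dimension, the number of examples and all bit lengths are polynomial in $n$. ∎
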